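# Best Interpolation with Convex Constraints via Positive Functionals

Claude

*Autonomous unpublished manuscript*

We give a short proof of Zhao's Lagrange multiplier characterization of the solutions to

$$\min\{f(x): x\in K:=C\cap A^{-1}d\},$$

where $A:X\to Y$ is a continuous linear map between locally convex spaces, $C$ is closed and convex, $f$ is lower semicontinuous and convex, and $d\in\operatorname{int}A(C\cap\operatorname{dom}f)$. We assume either that $Y=\mathbb R^n$, or that $X$ is a Fréchet space (for instance a Banach space) with $A$ open or $Y$ of second category. The multiplier is found algebraically, and it is continuous because it determines a positive functional on a weighted $\ell_1$ space. An example shows that the original statement for open $A$, which allows any locally convex $X$, is false.

## 1. INTRODUCTION

Consider a continuous linear map $A:X\to Y$ between locally convex spaces, a closed convex set $C\subset X$, a point $d\in Y$, and a proper lower semicontinuous convex function $f:X\to\mathbb R\cup\{\infty\}$. Our subject is the problem

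$$\min\{f(x): x\in K:=C\cap A^{-1}d\}.\tag{1.1}$$

Constrained best interpolation is the case in which $X$ is a Banach space and $f=\|\cdot-z\|$. Representations of the best interpolant were found in [M85] for $L_p$ and in [M88, C90, C92] for Hilbert spaces. Zhao [Z93, Theorems 3.2 and 3.3] based them on one result: under the Slater condition

$$d\in\operatorname{int}AD,\qquad D:=C\cap\operatorname{dom}f,\tag{1.2}$$

a point $x_0\in K$ solves (1.1) iff some $z_0^*\in Y^*$ satisfies

$$f(x_0)+(z_0^*,Ax-d)\le f(x),\qquad\forall x\in C.\tag{1.3}$$

This is stated in [Z93] for $f\ge0$ in two cases, $Y=\mathbb R^n$ (credited there to [N70]) and $A$ open. The second case is applied to Banach spaces $X$ with $Y$ of second category. It is stated, however, for every locally convex $X$, and in that generality it is false (Example 3.1). We prove the first case as stated and the second for all Fréchet spaces $X$. The example shows that neither completeness nor metrizability can be dropped.

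The corrected theorem is known from convex duality. The usual proof [R74; Z02, Sections 2.7 and 2.8], whose plan [Z93] follows, shows that the value function $y\mapsto\inf f(C\cap A^{-1}y)$ is convex and bounded above near $d$, hence continuous at $d$, hence subdifferentiable there. The hard step is the bound. It comes from an open mapping theorem for convex sets [U75, R76], which is proved by redoing the category and successive approximation arguments in the convex setting. For cones, [J14, Proposition 3.1] deduces such a theorem from the linear one, by proving that the gauge of a symmetrized image is a complete norm. This is the earlier argument closest to ours. Other routes use uniform boundedness and the Krein–Šmulian theorem [A86] or, in Hilbert spaces, the convergence of an augmented Lagrangian method [T23].

The proof in this article needs no such bound. The Hahn–Banach theorem gives at once a linear functional $\lambda$, not yet known to be continuous, that satisfies (1.3). By Jensen's inequality, the linear functional

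$$a\mapsto\sum_{u\in D}a_u\big(f(u)-f(x_0)\big)-\lambda\Big(\sum_{u\in D}a_u(Au-d)\Big)$$

is then positive on a weighted $\ell_1$ space. It is therefore continuous, and the linear open mapping theorem carries the continuity over to $\lambda$. We use no convex open mapping theorem, no continuity or subdifferentiability theorem for convex functions, no renorming of $Y$, and no weak compactness.

The ingredients are classical. The algebraic step is a standard use of the Hahn–Banach theorem (compare [C20]). The continuity of positive functionals can be found in [S71, Chapter V], convex series in [J72], and summation maps on $\ell_1$ go back to Banach and Mazur. Our contribution is to read the multiplier inequality as positivity, a step we have not seen elsewhere.

Section 2 states the two textbook theorems that we use. Section 3 contains the proof, the Kuhn–Tucker form of the result, and the counterexample. Sections 4 and 5 recover Zhao's formulas in Hilbert spaces and in $L_p$.

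All spaces are real and Hausdorff. We write $X^*$ for the continuous dual, $(x^*,x)$ for the pairing, and $A^*$ for the adjoint. "Second category" means second category in itself.

## 2. PRELIMINARIES FROM LINEAR ANALYSIS

A set $B\subset Y$ is *absorbing* if $Y=\bigcup_{t>0}tB$. Every neighborhood of $0$ is absorbing. A *Fréchet space* is a complete locally convex space whose topology is given by seminorms $q_1\le q_2\le\cdots$. In a Banach space one takes every $q_k$ to be the norm. A linear functional is continuous as soon as it is bounded above on a nonempty open set.

**HAHN–BANACH THEOREM** [R91, Theorem 3.2]. *Every real-valued sublinear function on a vector space majorizes a linear functional.*

**OPEN MAPPING THEOREM** [R91, Theorem 2.11]. *A continuous linear map from a Fréchet space onto a topological vector space of second category is open.*

From convex analysis we need only notation. For $x_0\in C\cap\operatorname{dom}f$, put

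$$\partial f(x_0):=\{x^*\in X^*:(x^*,x-x_0)\le f(x)-f(x_0),\ \forall x\in X\},$$

$$S^0(C;x_0):=\{x^*\in X^*:(x^*,x-x_0)\le0,\ \forall x\in C\}.$$

If the Gateaux derivative $\nabla f(x_0)\in X^*$ exists, then it lies in $\partial f(x_0)$ by convexity.

## 3. MULTIPLIERS AND THE KUHN–TUCKER CONDITION

We treat the existence of a multiplier and its continuity separately. The first involves no topology.

**PROPOSITION 3.1.** *Let $A:X\to Y$ be a linear map of vector spaces, $D\subset X$ a convex set, $f:D\to\mathbb R$ a convex function, $d\in Y$, and $m\in\mathbb R$. If $AD-d$ is absorbing and $f\ge m$ on $D\cap A^{-1}d$, then some linear functional $\lambda$ on $Y$ satisfies*

$$\lambda(Ax-d)\le f(x)-m,\qquad\forall x\in D.\tag{3.1}$$

*Proof.* Define

$$p(y):=\inf\{t(f(x)-m): t>0,\ x\in D,\ t(Ax-d)=y\}.$$

Since $AD-d$ is absorbing, $p<\infty$. Suppose that $y_i=t_i(Ax_i-d)$ with $t_i>0$ and $x_i\in D$, $i=1,2$. Put $t:=t_1+t_2$ and $x:=(t_1x_1+t_2x_2)/t\in D$. Then $t(Ax-d)=y_1+y_2$ and

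$$t(f(x)-m)\le t_1(f(x_1)-m)+t_2(f(x_2)-m).\tag{3.2}$$

If $y_2=-y_1$, then $Ax=d$ and the left side is nonnegative. Keeping $t_2,x_2$ fixed, we see that $p(y_1)>-\infty$. So $p$ is real-valued. It is subadditive by (3.2) and positively homogeneous by definition. Take a linear $\lambda\le p$. The choice $t=1$ in the definition of $p$ gives (3.1). ∎

From now on $X,Y,A,C,d,f$ are as in (1.1), and $D=C\cap\operatorname{dom}f$.

**PROPOSITION 3.2.** *Suppose that $X$ is a Fréchet space, $Y$ is of second category, and $AD-d$ spans $Y$. Then every linear functional $\lambda$ that satisfies (3.1) for some $m\in\mathbb R$ is continuous.*

*Proof.* Let $W$ be the space of real families $a=(a_u)_{u\in D}$ such that

$$\|a\|_k:=\sum_{u\in D}|a_u|\,\big(1+|f(u)|+q_k(u)\big)<\infty,\qquad k=1,2,\dots.$$

As a countable intersection of weighted $\ell_1$ spaces (just one if $X$ is a Banach space), $W$ is a Fréchet space. The linear map

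$$T:W\to Y:\ a\mapsto A\Big(\sum a_uu\Big)-\Big(\sum a_u\Big)d$$

is well defined and continuous. Its range contains $AD-d$, so it is onto, and hence open.

We claim that the linear functional

$$\varphi(a):=\sum a_u\big(f(u)-m\big)-\lambda(Ta)\tag{3.3}$$

is nonnegative whenever $a\ge0$. By scaling, assume $\sum a_u=1$. The point $x:=\sum a_uu$ is the limit of the normalized partial sums, which are convex combinations of points of $D$. As $C$ is closed and $f$ is convex and lower semicontinuous, we get $x\in C$ and $f(x)\le\sum a_uf(u)<\infty$. Thus, by (3.1),

$$\varphi(a)\ge f(x)-m-\lambda(Ax-d)\ge0.$$

It follows that $\varphi$ is continuous. Otherwise there would be $a^n\in W$ with $\|a^n\|_n\le2^{-n}$ and $\varphi(a^n)\ge n$. Then $b:=\sum_n|a^n|$ would converge in $W$, and $b\ge a^n$ would give $\varphi(b)\ge n$ for every $n$.

By (3.3), $\lambda\circ T$ is continuous. So $T\{a:\lambda(Ta)<1\}$ is a nonempty open set on which $\lambda<1$, and $\lambda$ is continuous. ∎

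*Remark.* The set $AD$ in Proposition 3.2 may have empty interior, as it does when $A$ is the identity of $L_2[0,1]$ and $D$ is the nonnegative cone. The full force of the Slater condition is needed only in the algebraic step.

The main theorem follows. Its hypothesis on $AD-d$ is implied by (1.2).

**THEOREM 3.1** (cf. [Z93, Theorem 3.2]). *Let $AD-d$ be absorbing, and assume one of the following:*

1. *$Y=\mathbb R^n$;*
2. *$X$ is a Fréchet space and $A$ is open;*
3. *$X$ is a Fréchet space and $Y$ is of second category.*

*Then $x_0\in K$ solves (1.1) iff (1.3) holds for some $z_0^*\in Y^*$.*

*Proof.* For $x\in K$, (1.3) reads $f(x_0)\le f(x)$, so the condition is sufficient.

Let $x_0$ be a solution. Since $d\in AD$, the number $m:=f(x_0)$ is finite. Proposition 3.1 gives a linear $\lambda$ satisfying (3.1), and $z_0^*:=\lambda$ will do if it is continuous. This is automatic in case (1), and it is Proposition 3.2 in case (3).

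Case (2) is contained in case (3). Indeed, if closed sets $F_1,F_2,\dots$ cover $Y$, then some $A^{-1}F_j$ has an interior point by Baire's theorem, and so does $F_j$ because $A$ is open. ∎

The Kuhn–Tucker form requires no further tools.

**THEOREM 3.2** (cf. [Z93, Theorem 3.3]). *Under the hypotheses of Theorem 3.1, let $x_0\in K\cap\operatorname{dom}f$. If $f$ is finite and continuous at a point of $C$, then $x_0$ solves (1.1) iff*

$$A^*z_0^*-y_0^*\in\partial f(x_0)\tag{3.4}$$

*for some $z_0^*\in Y^*$ and $y_0^*\in S^0(C;x_0)$. If instead $f$ is Gateaux differentiable at $x_0$, the same holds with (3.4) replaced by*

$$A^*z_0^*-y_0^*=\nabla f(x_0).\tag{3.5}$$

*Proof.* Either condition gives $f(x)-f(x_0)\ge-(y_0^*,x-x_0)\ge0$ for $x\in K$.

Conversely, let $x_0$ be a solution and take $z_0^*$ from Theorem 3.1. Then $x_0$ minimizes $g:=f-A^*z_0^*$ over $C$. In the differentiable case, differentiating along segments in $C$ gives $y_0^*:=-\nabla g(x_0)\in S^0(C;x_0)$, which is (3.5).

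Now let $f$ be finite and continuous at $c\in C$, so that $\operatorname{dom}f-C$ is absorbing. Apply Proposition 3.1 to the map $(u,v)\mapsto u-v$, the set $\operatorname{dom}f\times C$, the function $(u,v)\mapsto g(u)$, the point $0$, and $m=g(x_0)$. We obtain a linear functional $\mu$ on $X$ with

$$\mu(u-v)\le g(u)-g(x_0),\qquad\forall u\in\operatorname{dom}f,\ v\in C.$$

Taking $v=c$ shows that $\mu$ is bounded above near $0$, hence continuous. Taking $u=x_0$ gives $y_0^*:=-\mu\in S^0(C;x_0)$. Taking $v=x_0$ gives (3.4). ∎

Replacing $Y$ by $\operatorname{ran}A$, we obtain the characterization of best interpolants.

**COROLLARY 3.1** [Z93, Corollary 3.1]. *Let $X$ be a Banach space and $f=\|\cdot-z\|$. Assume that $\operatorname{ran}A$ is of second category and that $d$ is interior to $AC$ relative to $\operatorname{ran}A$. Then $x_0\in K$ is nearest to $z$ in $K$ iff (3.4) holds for some $z_0^*\in(\operatorname{ran}A)^*$ and $y_0^*\in S^0(C;x_0)$. If $f$ is Gateaux differentiable at $x_0$, then (3.5) may replace (3.4).*

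It remains to explain the assumption on $X$ in case (2).

**EXAMPLE 3.1.** Let $Y:=\ell_2$, and let $\psi$ be a discontinuous linear functional on $Y$. Let $U$ be the same vector space with a finer locally convex topology for which $\psi$ is continuous. Put

$$X:=U\times Y,\quad A(u,v):=v,\quad C:=\{(u,u):u\in U\},\quad f(u,v):=e^{\psi(u)},\quad d:=0.$$

Then $A$ is continuous and open, and $f$ is positive, convex and continuous. The subspace $C$ is closed, being the kernel of the continuous map $(u,v)\mapsto u-v\in Y$. Also $AD=Y$, so all hypotheses of [Z93, Theorem 3.2] hold.

Since $K=\{0\}$, the point $0$ is a solution. A multiplier would satisfy

$$t(z_0^*,u)\le e^{t\psi(u)}-1,\qquad\forall t\in\mathbb R,\ u\in Y.$$

Dividing by $t$ and letting $t\to0$ from both sides gives $z_0^*=\psi$, which is not in $Y^*$.

With the norm $\|u\|+|\psi(u)|$ on $U$, the space $X$ is normed. With the finest locally convex topology on $U$, it is complete. So neither metrizability nor completeness suffices alone.

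*Remark.* The gap in [Z93] lies in the proof of its Proposition 3.2(b). A strict sublevel set of a lower semicontinuous function is treated there as open, and the constraint $x\in C$ is then dropped. For arbitrary $X$, our Proposition 3.1 still yields a linear multiplier. It is continuous if $A$ is open and $f$ is bounded above on a nonempty open set $N\subset C$, since it is then bounded above on $AN-d$.

## 4. PROJECTIONS IN HILBERT SPACES

Let $X$ be a Hilbert space, identified with its dual, and let $P_C$ denote the nearest point map onto $C$. For $x_0\in C$, one has $x_0=P_C(w)$ iff $w-x_0\in S^0(C;x_0)$.

**THEOREM 4.1** [Z93, Theorem 4.1]. *Let $Y$ be of second category, $d\in\operatorname{int}AC$, and $z\in X$. Then $x_0=P_K(z)$ iff $Ax_0=d$ and $x_0=P_C(z+z_0)$ for some $z_0\in\operatorname{ran}A^*$.*

*Proof.* Both conditions imply $x_0\in K$. Apply Theorem 3.2 to $f:=\frac12\|\cdot-z\|^2$, for which $\nabla f(x_0)=x_0-z$. With $z_0:=A^*z_0^*$, condition (3.5) says that $z+z_0-x_0\in S^0(C;x_0)$. ∎

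## 5. NONNEGATIVE INTERPOLANTS OF LEAST $L_p$ NORM

Let $X=L_p(\Omega)$ with $1<p<\infty$, and let $C$ be the cone of nonnegative functions.

**THEOREM 5.1** [Z93, Theorem 5.1]. *Let $Y$ be of second category and $d\in\operatorname{int}AC$. Then $x_0\in K$ has least norm in $K$ iff $x_0=(h_+)^{1/(p-1)}$ for some $h\in\operatorname{ran}A^*$.*

*Proof.* Apply Theorem 3.2 to $f:=\frac1p\|\cdot\|^p$, for which $\nabla f(x_0)=x_0^{p-1}$. The cone $S^0(C;x_0)$ consists of the nonpositive functions in $L_{p/(p-1)}(\Omega)$ that vanish almost everywhere on $\{x_0>0\}$. With $h:=A^*z_0^*$, condition (3.5) therefore says that $h=x_0^{p-1}$ where $x_0>0$ and $h\le0$ elsewhere. This means $x_0^{p-1}=h_+$. ∎
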